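# An exact law of the iterated logarithm for empirical and smoothed empirical ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract** Jokiel-Rokita and Pulit introduced a smoothed empirical estimator of the receiver operating characteristic (ROC) curve and proved its strong uniform consistency. We determine the almost sure rate of this convergence. Suppose that both distribution functions are continuous, that the ROC curve is continuous and vanishes at zero, and that one sample size is a nondecreasing function of the other, regularly varying with positive index. We construct a deterministic sequence from the curve and prove that the uniform error of the empirical ROC curve, divided by this sequence, has upper limit one almost surely. No differentiability is required. For the smoothed estimator the upper limit is at most one. It equals one if the curve satisfies a Hölder condition at its two endpoints, and it can be zero otherwise. For proportional sample sizes we characterize the curves with the classical rate $(\log\log n/n)^{1/2}$ and evaluate the law in the binormal and Lehmann models.

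**Keywords** Receiver operating characteristic (ROC) curve · Empirical distribution function · Law of the iterated logarithm · Nonparametric estimation

## 1 Introduction

The ROC curve of a diagnostic test shows the sensitivity attained at each false positive rate. If the scores of healthy and diseased individuals have continuous distribution functions $F$ and $G$, it is given by
$$R(t)=1-G(F^{-1}(1-t)),\qquad t\in[0,1],$$
with $F^{-1}(0)=-\infty$. Substituting the empirical distribution functions $F_m,G_n$ of two independent samples gives the empirical ROC curve $R_{m,n}$. Jokiel-Rokita and Pulit (2013) substituted continuous, invertible versions of $F_m,G_n$ and obtained an estimator $\widehat R_{m,n}$. We study the errors
$$\Delta_{m,n}=\sup_{t\in[0,1]}|R_{m,n}(t)-R(t)|,\qquad \widehat\Delta_{m,n}=\sup_{t\in[0,1]}|\widehat R_{m,n}(t)-R(t)|.$$

The main theorem of Jokiel-Rokita and Pulit states that $\widehat\Delta_{m,n}\to0$ almost surely. It gives no rate, and its proof uses a positive density for $F$ and a bounded density for $G$. Some condition beyond continuity of $F$ and $G$ is needed. Indeed, $\widehat R_{m,n}$ is continuous and vanishes at zero, so uniform consistency forces

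**(C)** $R$ is continuous on $[0,1]$ and $R(0)=0$.

Condition (C) holds, for example, whenever $F$ is strictly increasing on $\mathbb R$.

Finer results on the uniform error have relied on the slope of $R$. Hsieh and Turnbull (1996) gave a strong approximation of the empirical curve on interior intervals where the slope is bounded. Aly et al. (1987) obtained a Gaussian limit on the whole interval under a Chibisov–O'Reilly condition on the slope. Weaker metrics need less. Hajek and Kang (2022) bounded the error in the Lévy metric without smoothness, and Beare and Kaji (2026) proved that the normalized error converges in distribution in $L^1$ exactly when the curve is absolutely continuous.

If $R$ is continuously differentiable on $[0,1]$, a law of the iterated logarithm follows by linearization from the theorem of Finkelstein (1971). Related one-sample laws near the endpoints are due to Kiefer (1972), Csáki (1977), and Einmahl and Mason (1988). We know of no exact almost sure rate for a general continuous ROC curve, which may be singular or arbitrarily steep.

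We obtain such a rate. Assume (C) and

**(M)** $m=m(n)$ is nondecreasing, and there is $\nu>0$ with $m(\lceil cn\rceil)/m(n)\to c^\nu$ for every $c>0$.

This includes the usual case $m/n\to\gamma\in(0,\infty)$. For the deterministic sequence $\rho_n$ defined in (5) below we prove that
$$\limsup_{n\to\infty}\Delta_{m,n}/\rho_n=1\quad\text{a.s.}$$
The smoothed estimator satisfies the same upper bound. It attains the bound under the endpoint condition

**(H)** $\beta(t):=\max\{R(t),\,1-R(1-t)\}=O(t^\alpha)$ as $t\downarrow0$, for some $\alpha>0$.

Section 2 proves these statements, together with an upper bound that needs no relation between $m$ and $n$. Section 3 derives explicit rates and constants. Section 4 gives examples, one of which shows that (H) cannot be omitted. Section 5 discusses what remains open.

## 2 Almost sure error of the estimators

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences with continuous distribution functions $F$ and $G$. We assume (C) from now on.

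We first recall the smoothed estimator. Let $m,n\ge2$, and let $[L,U]$ be a possibly random interval containing both samples. Let $r$ be an increasing homeomorphism of $[0,1]$. Put $Q_1=L$, $Q_{m+1}=U$ and $Q_j=(X_{j-1:m}+X_{j:m})/2$ for $2\le j\le m$. Define
$$\widehat F_m(x)=\frac{j-1}m+\frac1m\,r\Big(\frac{x-Q_j}{Q_{j+1}-Q_j}\Big),\qquad x\in[Q_j,Q_{j+1}],$$
with $\widehat F_m=0$ to the left of $L$ and $\widehat F_m=1$ to the right of $U$. Define $\widehat G_n$ likewise, and set $\widehat R_{m,n}(t)=1-\widehat G_n(\widehat F_m^{-1}(1-t))$, with the inverse taken on $[L,U]$. By Lemma 1 of Jokiel-Rokita and Pulit (2013),
$$\sup_x|\widehat F_m(x)-F_m(x)|\le 1/m,\qquad \sup_x|\widehat G_n(x)-G_n(x)|\le1/n. \tag{1}$$

The variables $\xi_i=1-F(X_i)$ and $\zeta_i=1-G(Y_i)$ are independent and uniform. Write
$$A_m(u)=\frac1m\#\{i\le m:\xi_i<u\},\qquad B_n(v)=\frac1n\#\{i\le n:\zeta_i<v\}.$$
Call $(u,a,b)\in[0,1]^3$ *admissible* if $|a-A_m(u)|\le1/m$ and $|b-B_n(R(u))|\le1/n$.

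**Lemma 1** *Almost surely, each of $\Delta_{m,n}$ and $\widehat\Delta_{m,n}$ is the supremum of $|b-R(a)|$ over a set of admissible triples in which every $u\in(0,1)$ occurs. For $\Delta_{m,n}$ these triples have $a=A_m(u)$ and $b=B_n(R(u))$.*

*Proof* Let $u=1-F(x)$. Since $F^{-1}(1-u)\le x\le F^{-1}(1-u')$ for $u'<u$, we have $R(u')\le1-G(x)\le R(u)$. Condition (C) gives $1-G(x)=R(u)$. Almost surely no observation lies in a closed interval on which its distribution function is constant. Hence $1-F_m(x)=A_m(u)$ and $1-G_n(x)=B_n(R(u))$ for all $x$.

The substitution $t=1-\widehat F_m(x)$ gives $\widehat\Delta_{m,n}=\sup_x|1-\widehat G_n(x)-R(1-\widehat F_m(x))|$, and (1) applies.

For $0\le k<m$, the curve $R_{m,n}$ equals $c_k=1-G_n(X_{m-k:m})$ on $[k/m,(k+1)/m)$. Thus
$$\Delta_{m,n}=\max_{0\le k<m}\max\{c_k-R(k/m),\ R((k+1)/m)-c_k\}.$$
Put $c_{-1}=0$ and $c_m=1$. Almost surely there are no ties, so $1-G_n$ decreases from $c_k$ to $c_{k-1}$ on the set where $1-F_m=k/m$. The displayed maximum therefore equals $\sup_x|1-G_n(x)-R(1-F_m(x))|$. ∎

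We use the notation
$$K(a,u)=a\log\frac au+(1-a)\log\frac{1-a}{1-u},\qquad \theta(t)=\arcsin\sqrt t,\qquad h(a,u)=|\theta(a)-\theta(u)|.$$
For $u\in\{0,1\}$ we set $K(u,u)=0$ and $K(a,u)=\infty$ if $a\ne u$. Further, $\bar u=\min(u,1-u)$, $\ell_N=\log\log N$, and
$$D_j=\{u:\ j\le\operatorname{logit}u<j+1\},\qquad j\in\mathbb Z.$$
The modulus $\Omega(s)=\sup\{|R(a)-R(u)|:h(a,u)\le s\}$ is nondecreasing and subadditive, and it tends to zero with $s$. The letter $C$ denotes constants that do not depend on the sample sizes. Statements made near $0$ have mirror images near $1$, which we use without comment.

**Lemma 2** *Write $K=K(a,u)$ and $h=h(a,u)$.*

(a) *We have $h^2\le K$ and $|a-u|\le2h\sqrt{\bar u}+h^2$.*

(b) *If $\epsilon=|a-u|/\bar u\le1/2$, then $K=(2+O(\epsilon))h^2$ and $|a-u|=(2+O(\epsilon))h\sqrt{u(1-u)}$.*

(c) *There is $x_0$ such that $e^{-NK}\le Nu\,e^{-5x}$ whenever $x\ge x_0$, $u\le1/N$ and $a\ge x/(4N)$.*

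(d) *Let $\bar u\ge1/N$, $3\le x\le N/250$ and $NK\le x$. Then*
$$N|K(a',u)-K|\le C\log x\quad\text{for } a'\in[0,1],\ |a'-a|\le2/N. \tag{2}$$
*If also $a\le u$, then*
$$P\{A_N(u)\le(a-1/N)^+\}\ge x^{-C}e^{-NK}. \tag{3}$$

*Proof* Jensen's inequality gives $K\ge-2\log\cos h\ge h^2$. Also $|a-u|=\sin h\cdot\sin(\theta(a)+\theta(u))\le h(\sin2\theta(u)+h)$. This proves (a). Part (b) follows from $\partial_a^2K=1/(a(1-a))$ and $\theta'(t)=1/(2\sqrt{t(1-t)})$. Part (c) follows from $K\ge a\log(a/(eu))$.

For (2), assume $u\le1/2$ and integrate $\partial_sK(s,u)=\operatorname{logit}s-\operatorname{logit}u$ between $a$ and $a'$. Put $y=Ns$ and $\mu=Nu$. By (a), $|y-\mu|\le2\sqrt{\mu x}+x+2$ on this interval. If $\mu\ge100x$, then $s\in[u/2,3u/2]$ and the integrand is bounded. Otherwise $y\le125x$ and $s\le1/2$, so the integrand is at most $|\log y|+\log(200x)$ in absolute value. The $y$-interval has length at most two, and (2) follows.

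For (3) we use the inequality of Zubkov and Serov (2013): for integers $0\le k\le Nu$,
$$P\{\mathrm{Bin}(N,u)\le k\}\ge\Phi\big(-\sqrt{2NK(k/N,u)}\big),$$
where $\Phi$ is the standard normal distribution function. Take $k=\lfloor(Na-1)^+\rfloor$, and apply (2) and the bound $\Phi(-\sqrt{2y})\ge e^{-y}/(C\sqrt{1+y})$. ∎

The next lemma concerns a local form of the statistic of Berk and Jones (1979). For one fixed sample size it follows from Lemma 3.1 of Dümbgen and Wellner (2014). We add a reverse martingale step to their argument.

**Lemma 3** *Let $S_j(N)=N\sup_{M\ge N}\sup_{u\in D_j}K(A_M(u),u)$. For all $j$, $N$ and $x\ge0$,*
$$P\{S_j(N)>x\}\le C(1+x)e^{-x}.$$

*Proof* Consider an interval $[u_0,u_1]$ whose length on the logit scale is at most $w$. The process $s_M(u)=(A_M(u)-u)/(1-u)$ is a martingale in $u$. For $y>0$, the sequence $W_M=\sup_{u\in[u_0,u_1]}e^{ys_M(u)}$ is a reverse submartingale. Doob's $L^2$ inequality gives $EW_N\le4Ee^{ys_N(u_1)}$.

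Put $\phi_u(s)=K(u+s(1-u),u)$. Applying the maximal inequality in $M$ and optimizing over $y$, we get
$$P\Big\{\sup_{M\ge N}\sup_{u\in[u_0,u_1]}s_M(u)\ge s\Big\}\le4e^{-N\phi_{u_1}(s)},\qquad 0<s\le1.$$
We have $\phi_u(0)=\phi_u'(0)=0$ and $\phi_u''(s)=[(s+u/(1-u))(1-s)]^{-1}$. Hence $\phi_u\le e^w\phi_{u_1}$ on $[0,1]$. So the probability that $NK(A_M(u),u)>x$ with $A_M(u)>u$, for some $M\ge N$ and $u\in[u_0,u_1]$, is at most $4\exp(-e^{-w}x)$. Downward deviations are symmetric. To finish, divide $D_j$ into $\lceil1+x\rceil$ intervals with $w\le1/(1+x)$. ∎

The following bound is of the type found by Kiefer (1972) and Csáki (1977). It also holds for $B_n$.

**Lemma 4** *Let $\eta\in(0,1)$. Almost surely, for all large $m$ and all $u,a\in[0,1]$ with $|a-A_m(u)|\le1/m$,*
$$h(a,u)\le(1+\eta)\sqrt{\ell_m/m},$$
*and $a\le\ell_m/(2m)$ if $u<1/m$.*

*Proof* Let $N_k=\lceil q^k\rceil$ with $q>1$, and let $m$ range over $[N_k,N_{k+1})$, so that $\ell_m\sim\log k$. The sets $\{\bar u\ge1/m\}$ are covered by $O(k)$ cells $D_j$. The sets $\{1/m\le\bar u\le\ell_m^2/m\}$ are covered by $O(\log k)$ cells.

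By Lemma 3 and the Borel–Cantelli lemma, eventually $S_j(N_k)\le(2+\eta/2)\log k$ for the first group of cells and $S_j(N_k)\le(1+\eta/2)\log k$ for the second. Taking $q$ close to one, we obtain, for all large $m$,
$$mK(A_m(u),u)\le\begin{cases}(2+\eta)\ell_m,&\bar u\ge1/m,\\(1+\eta)\ell_m,&1/m\le\bar u\le\ell_m^2/m.\end{cases}$$
Apply Lemma 2(b) when $\bar u>\ell_m^2/m$ and Lemma 2(a) otherwise. This gives $h(A_m(u),u)^2\le(1+\eta)\ell_m/m$ for $\bar u\ge1/m$. Passing from $A_m(u)$ to $a$ adds at most $\theta(1/m)=O(m^{-1/2})$ to $h$.

Finally, Lemma 2(c) at $u=1/m$ shows that $A_m(1/m)<\ell_m/(4m)$. Both assertions for $u<1/m$ follow by monotonicity. ∎

**Theorem 1** *Assume (C) and let $\eta>0$. Almost surely, for all sufficiently large $m$ and $n$,*
$$\max(\Delta_{m,n},\widehat\Delta_{m,n})\le\Omega\Big((1+\eta)\sqrt{\ell_m/m}\Big)+(1+\eta)\sqrt{\ell_n/(2n)}.$$
*In particular, $\widehat R_{m,n}$ is strongly uniformly consistent if and only if (C) holds.*

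*Proof* For an admissible triple, bound $|R(a)-R(u)|$ by Lemma 4. Bound $|b-R(u)|$ by the law of Chung (1949),
$$\limsup_n\sqrt{2n/\ell_n}\,\sup_v|B_n(v)-v|=1\quad\text{a.s.} \tag{4}$$
Now apply Lemma 1. ∎

We turn to the exact rate. For the rest of this section we assume (M) and write $\ell=\ell_n$. Note that $\log m\sim\nu\log n$ and $\ell_m=\ell+O(1)$. Call $mK(a,u)+nK(b,R(u))$ the *cost* of $(u,a,b)\in[0,1]^3$. With $\inf\emptyset=\infty$, define
$$I_n(\varepsilon)=\inf\{mK(a,u)+nK(b,R(u)):\ |b-R(a)|\ge\varepsilon\},$$
$$i_j(\varepsilon)=\inf\{K(a,u):\ u\in D_j,\ |R(a)-R(u)|\ge\varepsilon\},$$
and
$$Z_n(\varepsilon)=e^{-I_n(\varepsilon)}+\sum_{j\in\mathbb Z}e^{-m\,i_j(\varepsilon)},\qquad \rho_n=\inf\big\{\varepsilon>0:\ Z_n(\varepsilon)\le e^{-\ell-\sqrt\ell}\big\}. \tag{5}$$
The first term of $Z_n$ corresponds to the cheapest way of making an error $\varepsilon$. The series allows for such an error at any of the many scales near the endpoints. The function $Z_n$ is nonincreasing, and $\rho_n\le1$.

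**Lemma 5** *Every triple of cost less than $\ell+\sqrt\ell$ satisfies $|b-R(a)|\le\rho_n$. For large $n$,*
$$\rho_n\ge\max\Big\{\tfrac12\sqrt{\ell/n},\ \beta(\ell/m),\ \tfrac13\Omega\big(\sqrt{\ell/m}\big)\Big\}.$$

*Proof* The first claim is immediate from (5). For the first lower bound take $R(u)=1/2$, $a=u$ and $b=\frac12+\frac12\sqrt{\ell/n}$. For the second take $u=\ell/m$, $a=0$, $b=R(u)$, or the mirror image of this triple.

For the third, take two points at $h$-distance at most $\frac13\sqrt{\ell/m}$. Let $u$ be the one closer to $1/2$, let $a$ be the other, and put $b=R(u)$. For large $n$ we have $|a-u|\le3h(a,u)\sqrt{u(1-u)}$. Hence $mK(a,u)\le m(a-u)^2/(u(1-u))\le\ell$. Subadditivity of $\Omega$ completes the proof. ∎

The lower bound requires a Borel–Cantelli lemma that runs over sample sizes and scales together. We use the second moment method of Erdős and Rényi (1959). The correlation bound combines the ideas of Witsenhausen (1975) and Dembo et al. (2001).

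**Lemma 6** *Let $m_{k+1}/m_k\ge q$ and $n_{k+1}/n_k\ge q$ for some $q>1$. Consider a family of events of one of the following two kinds.*

(I) *For each $k$ there is at most one event, determined by $(A_{m_k}(u_k),B_{n_k}(v_k))$ for some $u_k,v_k\in(0,1)$.*

(II) *For each $k$ there are finitely many events, at most one for each $j$, determined by $A_{m_k}(u_{kj})$ for some $u_{kj}\in D_j$.*

*If the sum of their probabilities is infinite, then almost surely they occur for infinitely many $k$.*

*Proof* Let $V$ be a function of $A_M(u)$ and $V'$ a function of $A_{M'}(u')$, where $M'\le M$. Expand $V$ in the orthonormal system
$$\chi_T^u=\prod_{i\in T}\frac{1\{\xi_i<u\}-u}{\sqrt{u(1-u)}},\qquad T\subset\{1,\dots,M\},$$
and expand $V'$ similarly. We have $E\chi^u_T\chi^{u'}_{T'}=\varrho^{|T|}1\{T=T'\}$, where $\varrho=\exp(-|\operatorname{logit}u-\operatorname{logit}u'|/2)$.

The coefficients of $V$ depend only on $|T|$, and $\binom{M'}d/\binom Md\le M'/M$ for $d\ge1$. So the nonempty subsets of $\{1,\dots,M'\}$ carry at most the fraction $M'/M$ of $\operatorname{Var}V$. By the Cauchy–Schwarz inequality,
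$$|\operatorname{Cov}(V,V')|\le\varrho\sqrt{M'/M}\,\sqrt{\operatorname{Var}V\operatorname{Var}V'}.$$
In case (II) the indicators therefore have correlations at most $q^{-|k-k'|/2}e^{-(|j-j'|-1)/2}$ in absolute value. In case (I) the same computation, in the product of the two orthonormal systems, gives the bound $q^{-|k-k'|/2}$.

In both cases these bounds have uniformly bounded row sums. Thus the number $N$ of events occurring in any finite subfamily satisfies $\operatorname{Var}N\le C\,EN$. Chebyshev's inequality finishes the proof. ∎

For an irregular curve, $\rho_n$ may be sensitive to the threshold chosen in (5). The next lemma shows that there are always many sample sizes at which it is not.

**Lemma 7** *Let $\eta\in(0,1/10)$. There exist $q>1$, $\kappa\in(0,1/10)$, a sequence $n_{k+1}=\lceil qn_k\rceil$ and a set $\mathcal K\subset\mathbb N$ of positive lower density such that*
$$Z_n((1-\eta)\rho_n)\ge e^{-(1-\kappa)\ell}\qquad\text{for } n=n_k,\ k\in\mathcal K. \tag{6}$$
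*Under (H) we may also require $\beta(1/m)\le\eta\rho_n$ for these $n$.*

*Proof* Under (H) we may assume $\alpha\le1/2$; otherwise put $\alpha=1/2$. Let $q=e^{\alpha\eta/2}$, and choose $\kappa\in(0,1/10)$ with $1+3\kappa<\min(q,q^\nu)$. Write $m_k=m(n_k)$.

For large $k$, both sample sizes grow by a factor of at least $1+3\kappa$ from $k$ to $k+1$. Hence $Z_{n_{k+1}}\le Z_{n_k}^{1+3\kappa}$. Since $(1-\kappa)(1+3\kappa)>1+\kappa$, for large $k$ we have
$$Z_{n_k}(\varepsilon)\le e^{-(1-\kappa)\ell_{n_k}}\ \Longrightarrow\ \rho_{n_{k+1}}\le\varepsilon.$$
It follows that $\rho_{n_{k+1}}\le\rho_{n_k}$, and that $\rho_{n_{k+1}}\le(1-\eta)\rho_{n_k}$ whenever the inequality in (6) fails at $k$. But $\rho_{n_k}\ge n_k^{-1/2}$ for large $k$, by Lemma 5. So the failures have upper density at most $(\log q)/(2\eta)=\alpha/4$. This proves the first claim.

Now assume (H), and put
$$\psi(s)=\sup_{0<t\le1}\beta(t)\min\{1,\sqrt{s/t}\}.$$
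Then $\psi$ is nondecreasing, $\psi(s)/\sqrt s$ is nonincreasing, and $\beta(s)\le\psi(s)\le Cs^\alpha$. Subadditivity gives $\beta(t)\le\Omega(\theta(t))\le(1+2\sqrt{t/s})\,\Omega(\sqrt s)$. Hence $\psi(\ell/m)\le3\Omega(\sqrt{\ell/m})\le9\rho_n$.

Let $g_k=-\log\psi(1/m_k)$ and $d=\nu\log q$, and fix an integer $T$ with $9e^{-\alpha Td/2}\le\eta$. For large $k$ we have $0\le g_k-g_{k-T}\le Td$. Moreover $g_k\ge(\alpha d-o(1))k$, so telescoping gives
$$\sum_{T<k\le N}(g_k-g_{k-T})\ge(\alpha Td-o(1))N.$$
The indices with $g_k-g_{k-T}\ge\alpha Td/2$ thus have lower density at least $\alpha/2$. For every large index of this kind,
$$\beta(1/m_k)\le e^{-\alpha Td/2}\psi(1/m_{k-T})\le e^{-\alpha Td/2}\psi(\ell_{n_k}/m_k)\le\eta\rho_{n_k}.$$
Removing the failures of (6) leaves a set of lower density at least $\alpha/4$. ∎

These lemmas lead to the main result.

**Theorem 2** *Let $F$ and $G$ be continuous, assume (C) and (M), and define $\rho_n$ by (5). Then, almost surely,*
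$$\limsup_{n\to\infty}\frac{\Delta_{m,n}}{\rho_n}=1\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\widehat\Delta_{m,n}}{\rho_n}\le1.$$
*If (H) holds, the second upper limit equals one almost surely, for every choice of $r$, $L$ and $U$.*

*Proof* Fix $\eta\in(0,1/10)$ and put $\delta=\eta^2/100$. Call $u$ *inner* if $\delta\le R(u)\le1-\delta$, and *outer* otherwise. By (C), the inner points form a compact subset of $(0,1)$. Lemmas 2(a) and 5 show that, for large $n$,
$$u\text{ outer},\quad h(b,R(u))\le2\sqrt{\ell/n}\quad\Longrightarrow\quad|b-R(u)|\le\tfrac\eta2\sqrt{\ell/n}\le\eta\rho_n. \tag{7}$$
The condition on $h$ holds for every triple of cost at most $\ell$. By Lemma 4, almost surely it holds for all admissible triples when $n$ is large.

*Upper bound.* Put $\varepsilon_n=(1+\eta)\rho_n$, and fix a compact set $\Gamma\subset(0,1)$. We claim that almost surely, for large $n$, all admissible triples satisfy
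$$K(a,u)<i_j(\varepsilon_n)\qquad\text{if }u\in D_j,\ \bar u\ge1/m, \tag{8}$$
$$mK(a,u)+nK(B_n(v),v)<\ell+\sqrt\ell\qquad\text{if }u,v\in\Gamma. \tag{9}$$

For a large integer $p$, group the $n$ with $p\le\ell_n<p+1$ into blocks according to the value of $\lfloor p\log(mn)\rfloor$. There are $O(pe^p)$ blocks. Within a block, each of $m$ and $n$ varies by a factor of at most $e^{1/p}$.

Consider one block, with smallest sample sizes $m_0,n_0$. Let $n_*$ minimize $\varepsilon_n$ over the block, and put $x_j=\min\{m(n_*)\,i_j(\varepsilon_{n_*}),\,3p\}$. Only $O(e^p)$ cells meet $\{\bar u\ge1/m\}$ for some $m$ of the block. By (5), the sum of $e^{-x_j}$ over these cells is at most $2e^{-p-\sqrt p}$. Lemma 3 gives
$$P\{S_j(m_0)>x_j-\sqrt p/2\text{ for one of these }j\}\le Cp\,e^{-p-\sqrt p/2}.$$

Next, let $S$ be the maximum of $S_j(m_0)$ over the finitely many cells that meet $\Gamma$. Let $S'$ be the corresponding quantity for the second sample and $n_0$. These variables are independent. Splitting according to the integer part of $S$ and using Lemma 3, we obtain
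$$P\{S+S'>p+\sqrt p/2\}\le Cp^3e^{-p-\sqrt p/2}.$$

Both bounds are summable over all blocks, so almost surely neither event occurs for large $p$. Replacing $m_0,n_0$ by other sample sizes of the block changes the resulting bounds by $O(1)$. Replacing $A_m(u)$ by $a$ changes them by $O(\log p)$, according to (2). Both changes are $o(\sqrt p)$, and (9) follows. We also get $m(n_*)K(a,u)<x_j\le m(n_*)\,i_j(\varepsilon_n)$, which is (8).

Choose $\Gamma$ to contain $[\delta,1-\delta]$ and all inner points, and take an admissible triple.

- If $u$ is inner, then (9) and Lemma 5 give $|b-R(a)|\le\rho_n+1/n$.
- If $u$ is outer and $\bar u\ge1/m$, then (8) gives $|R(a)-R(u)|<\varepsilon_n$.
- If $u$ is outer and $\bar u<1/m$, then Lemmas 4 and 5 give $|R(a)-R(u)|\le\beta(\ell/m)\le\rho_n$.

By (7) and Lemma 1, both errors are eventually at most $(1+2\eta)\rho_n$.

*Lower bound.* Take $\kappa$, $n_k$ and $\mathcal K$ from Lemma 7, and let $n=n_k$ with $k\in\mathcal K$ large. We claim that at least one of the following holds.

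(I) There is a triple with $u$ inner, $|b-R(a)|\ge(1-\eta)\rho_n$, and cost at most $(1-\kappa/2)\ell$.

(II) There are finitely many pairs $(u_j,a_j)$, with outer points $u_j\in D_j$ in distinct cells, such that
$$\bar u_j\ge1/m,\qquad|R(a_j)-R(u_j)|\ge(1-2\eta)\rho_n,\qquad mK(a_j,u_j)\le3\ell,$$
and $\sum_je^{-mK(a_j,u_j)}\ge e^{-(1-\kappa/2)\ell}$.

If $\beta(\ell/(2m))\ge(1-2\eta)\rho_n$, then the single pair $(\ell/(2m),0)$, or its mirror image, gives (II). Assume the contrary. Then a pair with $u<1/m$ and $|R(a)-R(u)|\ge(1-2\eta)\rho_n$ must have $a>\ell/(2m)$. By Lemma 2(c),
$$\bar u<1/m,\quad|R(a)-R(u)|\ge(1-2\eta)\rho_n\quad\Longrightarrow\quad e^{-mK(a,u)}\le m\bar u\,e^{-5\ell}. \tag{10}$$

By (6), either the first term or the series in $Z_n((1-\eta)\rho_n)$ is at least $\frac12e^{-(1-\kappa)\ell}$. In the first case there is a triple with $|b-R(a)|\ge(1-\eta)\rho_n$ and cost at most $(1-\kappa/2)\ell$. If $u$ is inner, we have (I). If $u$ is outer, (7) and (10) show that the single pair $(u,a)$ gives (II).

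In the second case, for each $j$ with $i_j((1-\eta)\rho_n)<\infty$, choose a pair $(u_j,a_j)$ that attains this infimum to within $1/m$. The weights $e^{-mK(a_j,u_j)}$ sum to at least $e^{-(1-\kappa)\ell}/(2e)$. If some inner $u_j$ has $mK(a_j,u_j)\le(1-\kappa/2)\ell$, then (I) holds with $b=R(u_j)$. Otherwise we discard three groups of pairs:

- the boundedly many pairs with $u_j$ inner, of total weight $O(e^{-(1-\kappa/2)\ell})$;
- the pairs with $\bar u_j<1/m$, of total weight $O(e^{-5\ell})$ by (10);
- among the remaining $O(e^\ell)$ pairs, those with $mK(a_j,u_j)>3\ell$, of total weight $O(e^{-2\ell})$.

The pairs that are left satisfy (II), and the claim is proved.

In case (I), suppose $b-R(a)\ge(1-\eta)\rho_n$; the other sign is symmetric. Replacing $a$ by $\min(a,u)$ and $b$ by $\max(b,R(u))$ preserves (I). Since $u$ is inner, $a$ and $b$ stay away from $0$ and $1$. Consider the event
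$$\{A_m(u)\le a-1/m,\ \ B_n(R(u))\ge b+1/n\}.$$
By Lemma 1, both errors are at least $(1-\eta)\rho_n$ on this event.

In case (II), consider for each $j$ the event
$$\{A_m(u_j)\le(a_j-1/m)^+\}\ \text{ if }a_j<u_j,\qquad\{A_m(u_j)\ge\min(a_j+1/m,1)\}\ \text{ if }a_j>u_j.$$
On the first of these, $A_m(u_j)\le a_j$, and every admissible triple $(u_j,a,b)$ has $a\le\max(a_j,1/m)$. The second is its mirror image. Thus, by (7) and Lemma 1, almost surely for large $n$ each of these events implies
$$\Delta_{m,n}\ge(1-3\eta)\rho_n,\qquad\widehat\Delta_{m,n}\ge(1-3\eta)\rho_n-\beta(1/m).$$

In either case, (3) and the independence of the samples show that the probabilities of the events attached to $k$ sum to at least
$$\ell^{-C}e^{-(1-\kappa/2)\ell}\ge e^{-\ell}=1/\log n_k.$$
Since $\log n_k=O(k)$ and $\mathcal K$ has positive lower density, the sum over $k\in\mathcal K$ diverges for at least one of the two kinds of events. By Lemma 6, almost surely these events occur for infinitely many $k$.

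Hence $\limsup\Delta_{m,n}/\rho_n\ge1-3\eta$. Under (H), Lemma 7 also gives $\limsup\widehat\Delta_{m,n}/\rho_n\ge1-4\eta$. Letting $\eta\downarrow0$ along a sequence completes the proof. ∎

## 3 Explicit rates

In this section and the next, $m(n)$ is nondecreasing and $m/n\to\gamma\in(0,\infty)$. Where $R'$ exists, put
$$f(t)=\sqrt{t(1-t)}\,R'(t).$$
The function $\varphi(s)=R(\sin^2s)$ has modulus of continuity $\Omega$ and derivative $2f(\sin^2s)$.

**Corollary 1** *Assume (C).*

(a) *Almost surely $0<\limsup\Delta_{m,n}/\Omega(\sqrt{\ell/n})<\infty$. Under (H) the same holds for $\widehat\Delta_{m,n}$.*

(b) *If $R$ is absolutely continuous and $f$ is essentially bounded, both errors are $O(\sqrt{\ell/n})$ almost surely. Otherwise both errors, divided by $\sqrt{\ell/n}$, have infinite upper limit almost surely.*

*Proof* Subadditivity and $\Omega(\pi/2)=1$ give $\Omega(s)\ge s/C$ for small $s$. So (a) follows from Theorems 1 and 2 and Lemma 5.

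The condition in (b) says that $\varphi$ is Lipschitz, and then Theorem 1 applies. If it fails, then for any $M$ there are $0<s<t<1$ with $R(t)-R(s)\ge Mh(s,t)$. For large $n$, cut $[s,t]$ into pieces whose $h$-lengths lie between $\frac14\sqrt{\ell/m}$ and $\frac12\sqrt{\ell/m}$. Some piece $[u,a]$ has $R(a)-R(u)\ge\frac M4\sqrt{\ell/m}$, and $mK(a,u)\le(\frac12+o(1))\ell$ by Lemma 2(b).

By (3) and Lemma 6, the events $\{A_m(u)\ge a+1/m\}$ occur infinitely often along $n=2^k$. By (4) and Lemma 1, both errors then exceed $\frac M4\sqrt{\ell/m}-\sqrt{\ell/n}$ infinitely often. Since $M$ is arbitrary, (b) follows. ∎

**Corollary 2** *Assume (C), and let $R$ be continuously differentiable on $(0,1)$. Suppose that $f$ has limits $f_0,f_1\in[0,\infty]$ at $0$ and $1$, and that $f$ is monotone near any endpoint where its limit is infinite. Put $\sigma(t)^2=R(t)(1-R(t))+f(t)^2/\gamma$.*

(a) *If $f_0$ and $f_1$ are finite, then almost surely*
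$$\limsup_n\sqrt{\frac n{2\ell}}\,\widehat\Delta_{m,n}=\limsup_n\sqrt{\frac n{2\ell}}\,\Delta_{m,n}=\max\Big\{\sup_{0<t<1}\sigma(t),\ f_0\sqrt{2/\gamma},\ f_1\sqrt{2/\gamma}\Big\}.$$

(b) *Otherwise $\limsup\Delta_{m,n}/\beta(\ell/m)=1$ almost surely. For $\widehat\Delta_{m,n}$ this upper limit is at most one, with equality under (H).*

*Proof* Fix $u$ with $0<R(u)<1$. By Lemma 2(b) and the Cauchy–Schwarz inequality, the largest value of $|b-R(a)|$ at cost at most $(1+o(1))\ell$ is
$$(\sigma(u)+o(1))\sqrt{2\ell/n}. \tag{11}$$
This is uniform on compact sets of such $u$. At the other points of $(0,1)$ we have $\sigma(u)=0$. So Lemma 5 bounds $\rho_n$ from below by (11) and by $\beta(\ell/m)$. In case (a), $\beta(t)=(2\max(f_0,f_1)+o(1))\sqrt t$, and in particular (H) holds. In case (b), $\beta(t)/\sqrt t\to\infty$. Theorem 2 now gives all the lower bounds.

For the upper bounds, fix $\eta$ as in the proof of Theorem 2. Choose $\tau>0$ so small that all $u$ with $\bar u<\tau$ are outer. Require also that, within distance $2\tau$ of each endpoint, $f$ is within $\eta$ of its limit if that limit is finite, and is monotone otherwise.

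For admissible triples with $\bar u\ge\tau$, we use (9) together with (11) if $u$ is inner, and (9) together with (7) if $u$ is outer. This gives
$$|b-R(a)|\le\Big(\max_{\bar t\ge\tau}\sigma(t)+\eta+o(1)\Big)\sqrt{2\ell/n}.$$

For $u<\tau$, (7) gives $|b-R(u)|\le\eta\sqrt{\ell/n}$, and Lemma 4 gives $h(a,u)\le(1+\eta)\sqrt{\ell/m}$. If $f_0<\infty$, then $|R(a)-R(u)|\le2(f_0+\eta)(1+\eta)\sqrt{\ell/m}$. If $f_0=\infty$, then $\varphi$ is concave near zero, and so
$$|R(a)-R(u)|\le\varphi\big((1+\eta)\sqrt{\ell/m}\big)\le(1+\eta)R(\ell/m).$$
The endpoint $1$ is symmetric. Let $\eta\downarrow0$. ∎

## 4 Examples

All upper limits and error bounds in this section hold almost surely.

**Binormal model.** Let $X\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(\mu,s^2)$ with $\mu\ge0$. Then $\beta(t)=R(t)=\Phi((\mu+\Phi^{-1}(t))/s)=t^{1/s^2+o(1)}$ as $t\downarrow0$, so (H) holds. As $|z|\to\infty$,
$$f(\Phi(z))\asymp|z|^{-1/2}\exp\Big(\frac{z^2}4-\frac{(\mu+z)^2}{2s^2}\Big).$$
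The logarithmic derivative of the left side is $(\frac12-s^{-2})z-\mu s^{-2}+O(1/|z|)$, so Corollary 2 applies.

If $s^2<2$, or if $s^2=2$ and $\mu=0$, then $\limsup\sqrt{n/(2\ell)}\,\widehat\Delta_{m,n}=\sup_t\sigma(t)$. In all other cases the classical rate fails, and
$$\limsup_n\frac{\widehat\Delta_{m,n}}{\Phi\big((\mu+\Phi^{-1}(\ell/m))/s\big)}=1.$$

**Lehmann model.** Let $R(t)=t^\alpha$ with $\alpha>0$. The constant in Corollary 2(a) is $\sup_t\sigma(t)$ for $\alpha>1/2$, and $\max\{\sup_t\sigma(t),(2\gamma)^{-1/2}\}$ for $\alpha=1/2$. For $\alpha<1/2$ we get $\limsup(m/\ell)^\alpha\widehat\Delta_{m,n}=1$.

**A singular curve.** If $R$ is the Cantor function, then (H) holds and $\Omega(s)\asymp s^d$ with $d=\log2/\log3$. By Corollary 1(a), both errors have the exact almost sure order $(\ell/n)^{d/2}$ in the sense of upper limits.

**The simulation models of Jokiel-Rokita and Pulit.** Their normal and logistic shift models fall under Corollary 2(a) with $f_0=f_1=0$. In their third model $X$ is centred normal with variance $9$, and $Y$ is logistic with location $3$ and scale $1$. Here $f$ increases to infinity towards both endpoints, and $\beta(t)\sim\exp(3-3\sqrt{2\log(1/t)})$. Hence
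$$\limsup_n\exp\big(3\sqrt{2\log m}\big)\,\Delta_{m,n}=e^3,$$
so the empirical curve converges more slowly than any power of $n$. Condition (H) fails, and Corollary 2 gives only the corresponding upper bound for $\widehat\Delta_{m,n}$.

**Condition (H) cannot be omitted.** Let $m=n$, let $F$ be uniform on $[0,1]$, and let $G(x)=1-R(1-x)$ with $R(t)=1/\log(e/t)$. Take $L=0$, $U=1$ and $r(x)=x$. Lemma 5 gives $\rho_n\ge(1-o(1))/\log n$.

The function $a(u)=1-\widehat F_n(1-u)$ is piecewise linear with $a(0)=0$. At each nonzero node $w$ we have $a(w)=A_n(w)\ge1/n$ and $w\ge\xi_{1:n}$. The Borel–Cantelli lemma gives $\xi_{1:n}\ge1/(n\log^2n)$ eventually, and Lemma 4 gives $|\sqrt{a(u)}-\sqrt u|\le2\sqrt{\ell/n}$. Therefore $|\log(a(u)/u)|=O(\ell)$ at the nonzero nodes, and by linearity on all of $(0,1]$.

Now $|R(a)-R(u)|=R(a)R(u)|\log(a/u)|$. This is $O(\ell/\log^2n)$ for $u\le n^{-1/2}$, and $O(n^{-1/4}\sqrt\ell)$ for larger $u$. Together with (4), this yields
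$$\widehat\Delta_{n,n}=O(\ell/\log^2n)=o(\rho_n).$$
In this example smoothing improves the order of the uniform error.

**The series in (5) cannot be omitted.** Let $m=n$, and let $\rho_n'$ be defined by (5) without the series. For small $c>0$, let $R(\sin^2s)=|E\cap[0,s]|/c$, where $E=\bigcup_{i\ge1}[2^{-i},(1+c)2^{-i}]$. Then $\varphi(s)\le2s$, and $\varphi$ has Lipschitz constant $1/c$.

Consider a triple of cost at most $\ell+\sqrt\ell$ with $R(a)\ne R(u)$, and write $h=h(a,u)$. If $h>\sqrt c\,\theta(u)$, then $|R(a)-R(u)|\le4h/\sqrt c$, and $h^2\le K(a,u)$. Otherwise $|R(a)-R(u)|\le h/c$, and $K(a,u)=(2+O(\sqrt c))h^2$. Since $|b-R(u)|=O(\sqrt{\ell/n})$, we obtain
$$\rho_n'\le(1+O(\sqrt c)+o(1))\,c^{-1}\sqrt{\ell/(2n)}.$$

On the other hand, take $\theta(u)=2^{-i}\in[n^{-1/3},n^{-1/4}]$ and $\theta(a)=\theta(u)+(1-c)\sqrt{\ell/n}$. The number of such pairs is of order $e^\ell$. They lie in distinct cells, and each has $nK(a,u)\sim2(1-c)^2\ell$. Hence $\rho_n\ge(1-c)c^{-1}\sqrt{\ell/n}$ for large $n$, and $\liminf\rho_n/\rho_n'>1$ when $c$ is small.

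## 5 Concluding remarks

Under (M), Theorem 2 gives the exact almost sure rate of the empirical ROC curve, constant included, for every curve satisfying (C). The smoothed estimator never exceeds this rate, and under (H) it has the same upper limit. So for such curves the gains from smoothing observed in small samples by Jokiel-Rokita and Pulit (2013) do not appear in the first-order almost sure uniform error.

Three cases are not settled here. When (H) fails, we have not determined the exact rate of the smoothed estimator. When (M) fails, we have only the upper bound of Theorem 1. Scores with atoms are not covered.
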